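# Randomly initialized community detection with nodal information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for community detection are computed by coordinate ascent, and their guarantees usually presuppose a good initial partition. We determine what happens from a random start in the symmetric two-community node-coupled stochastic block model, with all parameters unknown. Variational EM appears to converge after one iteration, but eventually moves on and recovers every label. The number of iterations it needs is asymptotically a constant times $\log(1/\rho)/(|Z_n|\sqrt\rho)$, where $\rho$ is the edge density and $Z_n$ is the standardized difference between the community sizes. We identify the constant. Without covariates, and with degrees $o(\sqrt n)$, the algorithm stays trapped forever. With covariates, rounding the labels once gives exact recovery in two iterations. The profile likelihood algorithm does the same with asymptotic probability at least one half.

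## 1. Introduction.

Network data often come with covariates on the nodes. Weng and Feng (2016) combine the two in the node-coupled stochastic block model (NSBM), where the labels follow a logistic regression on the covariates and the edges follow a block model. They prove that the variational and profile likelihood estimators recover all labels when the degrees grow faster than $\log n$. These theorems concern global maximizers. For computation, they run coordinate ascent from the solution of a semidefinite program.

Their simulations also try random starts. There the profile likelihood algorithm outperforms the variational one, especially on larger networks, although the two estimators have the same asymptotic properties. They suggest that soft labels may move slowly. This raises the question that we study. *Is the randomly started variational algorithm trapped or merely slow, and if it is slow, how long does it take?*

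The theory for block models without covariates suggests that it is trapped. Mean-field iterations are accurate from a good initial partition (Zhang and Zhou, 2020; Liu, Wang and Yue, 2026). The closest work to ours is Sarkar, Wang and Mukherjee (2021), who study parallel updates in a two-parameter block model. With known parameters and degrees above $\sqrt n\log n$, a random start succeeds with positive probability. When the parameters are re-estimated at each step, it goes to the uninformative point.

Two modifications have been analyzed. Yin, Wang and Sarkar (2020) obtain recovery from random labels with a richer variational family, given similarly large degrees and reasonable initial parameters. Li and Le (2023) round the labels after every iteration and handle sparse graphs, starting from labels correlated with the truth. Side information is also known to help local algorithms when its relation to the labels is given (Mossel and Xu, 2016). In our problem that relation must be learned from labels that are initially pure noise.

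We show that informative covariates turn the trap into a delay, and we find the length of the delay, including its constant and limit law. It is governed by the chance imbalance of order $\sqrt n$ between the two communities. To first order it does not depend on the start, so a fixed number of restarts cannot shorten it. Hard assignments do shorten it, to two iterations. These recovery results hold throughout the sparsity range in which Weng and Feng prove strong consistency, without sample splitting or known parameters.

Section 2 gives the model and the algorithms. Section 3 treats the variational method and Section 4 treats hard assignments. Section 5 lists some limitations. The proofs are in the Appendix.

## 2. Network Model and Algorithms.

### 2.1. Two Communities with Nodal Information.

Node $i\in\{1,\dots,n\}$ has a hidden label $\sigma_i\in\{-1,1\}$ and covariates $x_i\in\mathbb R^p$, with $p$ fixed. We observe $X=(x_1,\dots,x_n)^T$ and the adjacency matrix $A$ of an undirected graph without loops.

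**Condition 1.** Given $(\sigma,X)$, the edges are independent and $P(A_{ij}=1\mid\sigma,X)=\rho(1+\lambda\sigma_i\sigma_j)$. Here $\lambda$ is fixed, $0<|\lambda|<1$, $\rho\to0$, and $d=n\rho$ satisfies $d/\log n\to\infty$.

**Condition 2.** The pairs $(\sigma_i,x_i)$ are i.i.d. from a fixed law with $P(\sigma_1=1)=1/2$, and $\|x_1\|$ has a sub-exponential tail.

**Condition 3.** $E(\sigma_1x_1)\ne0$, and $P(\sigma_1\xi^Tx_1<0)>0$ for every $\xi\neq0$.

Condition 3 says that the covariates are informative but do not separate the communities. It implies that $\Sigma=E(x_1x_1^T)$ is positive definite. We put
$$\nu=\Sigma^{-1/2}E(\sigma_1x_1),\qquad \bar\sigma=n^{-1}\sum_i\sigma_i .$$

In the NSBM, $E(\sigma_1\mid x_1)=\tanh(\beta^Tx_1/2)$, and Condition 3 holds whenever $\beta\neq0$ and $\Sigma\succ0$. We do not need the logistic model to be correct. Both simulation scenarios of Weng and Feng (2016) satisfy Conditions 1–3.

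### 2.2. Coordinate Ascent Schemes.

Encode soft labels by $m\in[-1,1]^n$, with membership probabilities $q_{ia}=(1+am_i)/2$ for $a=\pm1$. Let $\ell(y,B)=y\log B+(1-y)\log(1-B)$. One iteration of the *variational algorithm* takes $m^t$ to $m^{t+1}$ as follows.

- **(a)** Let $\theta$ maximize $\sum_i[m_i^t\,\theta^Tx_i-\log\cosh(\theta^Tx_i)]$.
- **(b)** Let $B_{ab}=\sum_{i\ne j}A_{ij}q^t_{ia}q^t_{jb}\big/\sum_{i\ne j}q^t_{ia}q^t_{jb}$.
- **(c)** Starting at $m^t$, cycle repeatedly through $i=1,\dots,n$, replacing $m_i$ by $\tanh f_i(m)$, where
$$f_i(m)=\theta^Tx_i+\frac12\sum_{j\ne i}\sum_{a,b}a\,q_{jb}\,\ell(A_{ij},B_{ab}).$$
Let $m^{t+1}$ be any limit point.

This is Algorithm 2 of Weng and Feng (2016), with $\theta=\beta/2$ and the update of $B$ written symmetrically. Their Algorithm 3 is the *profile algorithm*. It keeps $m\in\{-1,1\}^n$, uses $\ell(y,B)=y\log B-B$, and replaces $\tanh$ by the sign function. We leave a label unchanged at a tie. A run in which a step is undefined counts as a failure.

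A *random start* has i.i.d. entries $m_i^0$, independent of the data, from a fixed nondegenerate law on $[-1,1]$ with mean zero. For the profile algorithm these are uniform signs. The misclassification rate is
$$\operatorname{err}(m)=\min_{a=\pm1}n^{-1}\#\{i:a\sigma_im_i\le0\}.$$

## 3. The Variational Method from a Random Start.

### 3.1. Waiting Time with Nodal Information.

Let $\tau_n$ be the first $t\ge1$ with $\operatorname{err}(m^t)=0$. Write $\Phi$ for the standard normal distribution function, and define
$$T_n=\frac{\log(1/\rho)}{4|\lambda|\,\|\nu\|\,|\bar\sigma|\sqrt d},\qquad e_*=E\,\Phi\Big(-\frac{\sigma_1\nu^T\Sigma^{-1/2}x_1}{\|\nu\|}\Big).$$

**Theorem 1.** *Assume Conditions 1–3 and run the variational algorithm from a random start. There is $c_0>0$ such that, for every $\varepsilon\in(0,1/2)$, the following hold with probability tending to one.*

1. *For $1\le t\le(1-\varepsilon)T_n$, we have $n^{-1}\sum_i(m_i^t)^2\le\varepsilon$ and $\operatorname{err}(m^t)\ge c_0$.*
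2. *For $\varepsilon T_n\le t\le(1-\varepsilon)T_n$, we have $|\operatorname{err}(m^t)-\min(e_*,1-e_*)|\le\varepsilon$.*
3. *For all $t\ge(1+\varepsilon)T_n$, we have $\operatorname{err}(m^t)=0$.*

*Consequently $\tau_n/T_n\to1$ in probability, and*
$$\frac{\sqrt\rho}{\log(1/\rho)}\,\tau_n\ \xrightarrow{d}\ \frac1{4|\lambda|\,\|\nu\|\,|Z|},\qquad Z\sim N(0,1).$$

The error thus rests on a plateau and then drops abruptly to zero. For polylogarithmic degrees the wait is $n^{1/2+o(1)}$ iterations, and its limit law has infinite mean. In Scenario (A) of Weng and Feng (2016), the plateau error is about $0.27$. The best classifier based on the covariates alone has error about $0.14$.

The mechanism is as follows. The first iteration shrinks $m$ to root mean square size $r\asymp n^{-1/2}$. An iteration then acts nearly as the sum of two projections, one on the covariates and one on the centered degrees. Neither gives appreciable growth by itself.

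The size imbalance, however, makes the expected degrees of the two communities differ by about $2\lambda d\bar\sigma$. This correlates the degrees with the covariates, and the sum of the projections acquires an eigenvalue close to $1+\gamma$, where
$$\gamma=|\lambda|\,\|\nu\|\,|\bar\sigma|\sqrt d .$$
The community structure of the graph contributes a cubic term of size $dr^3$. It takes over when $dr^2\asymp\gamma$, which happens after about $T_n$ steps.

**Remark 1.** The proof also shows that $\sum_i(m_i^2-m_i^1)^2\to0$ in probability, where superscripts denote iterations. A stopping rule with any fixed tolerance on the Euclidean change in the labels therefore stops by the second iteration.

### 3.2. The Trap without Nodal Information.

Now remove the covariates. That is, omit step (a) and set $\theta=0$, which gives the communities their correct prior weights of $1/2$.

**Theorem 2.** *Assume Condition 1, i.i.d. uniform labels and $d=o(\sqrt n)$. For the variational algorithm without covariates, from a random start,*
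$$\sup_{t\ge1}\ n^{-1}\sum_i(m_i^t)^2=O_P(n^{-1/2}),\qquad \inf_{t\ge1}\operatorname{err}(m^t)\xrightarrow{P}\frac12 .$$

In this case the algorithm sorts the nodes by degree forever. The trap differs from the one in Sarkar, Wang and Mukherjee (2021), because their constraint $B_{++}=B_{--}$ removes the degree direction.

Under Condition 1 the graph alone determines all labels with probability tending to one. Theorems 1 and 2 therefore exhibit a purely computational benefit of nodal information.

## 4. Hard Assignments from a Random Start.

### 4.1. Rounding Once.

The first variational iterate is tiny, but its direction is already informative. Rounding exploits this. The device is that of Li and Le (2023), applied here only once and to an uninformative start.

**Theorem 3.** *Assume Conditions 1–3. Run the variational algorithm from a random start, but replace $m^1$ by $\operatorname{sign}(m^1)$ before continuing. With probability tending to one, $\operatorname{err}(m^t)=0$ for all $t\ge2$.*

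This procedure needs no semidefinite or spectral initialization and has no tuning parameters. It also covers disassortative networks.

### 4.2. The Profile Likelihood Algorithm.

**Theorem 4.** *Assume Conditions 1–3. Run the profile algorithm from a fixed number $R_0$ of independent random starts. With probability at least $1-2^{-R_0}-o(1)$, some run has $\operatorname{err}(m^t)=0$ for all $t\ge2$.*

A run succeeds if its first fitted block matrix, which is essentially noise, has the right sign of assortativity. The covariates then create a small overlap with the truth early in the first sweep. The rest of the sweep amplifies it, as in the greedy partitioning method of Condon and Karp (2001).

Under the NSBM, the true partition maximizes the profile likelihood with probability tending to one (Weng and Feng, 2016, Theorem 3(ii)). Keeping the run with the largest likelihood therefore selects a successful run when there is one. By contrast, all $R_0$ variational runs wait until the same time $T_n(1+o_P(1))$. This gives an asymptotic account of the difference seen in their simulations.

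## 5. Discussion.

Soft and hard likelihood methods with the same statistical guarantees can need very different numbers of iterations from a random start. Several questions remain.

1. We treat two communities with equal expected sizes and degrees. With more communities there may be several successive plateaus.
2. We count outer iterations and run step (c) to convergence. We do not bound the number of inner sweeps.
3. Theorem 1 is a first-order result. Constants are neglected in comparison with $\log(1/\rho)$, so it may be only a rough guide for small networks.
4. Theorem 4 is a lower bound. We have not determined what happens to a run whose first block matrix has the wrong sign.

## Appendix

***Notations and Preliminaries.*** For vectors in $\mathbb R^n$, let $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $|v|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$ and $|v|=|v|_2$. Vector error terms refer to $|\cdot|$ unless stated otherwise. Scalar functions act entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. We write $a\lesssim b$ for $a\le Cb$.

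The algorithms commute with $m\mapsto-m$ and are unchanged by invertible linear maps of the covariates. We therefore take $\Sigma=I$. Let $\hat\rho$ be the observed edge density, and put
$$\hat d=(n-1)\hat\rho(1-\hat\rho),\qquad N=\frac{\mathbf 1\mathbf 1^T-I}{n-1},\qquad M=A-\hat\rho(\mathbf 1\mathbf 1^T-I),$$
$$W=A-E(A\mid\sigma),\qquad z=M\mathbf 1/\sqrt{\hat d},\qquad Lm=Pm+\langle z,m\rangle z .$$
Here $P$ is the orthogonal projection on the columns of $X$, and $P=0$ in Theorem 2. Note that $\langle\mathbf 1,z\rangle=0$. To a label vector $m$ we attach
$$r=|m|,\quad \omega=\langle\sigma,m\rangle,\quad \mu=\langle\mathbf 1,m\rangle,\quad u=\langle z,m\rangle,\quad w=\frac{\langle m,Mm\rangle}{\hat d},\quad s=\langle m,Nm\rangle=\frac{n\mu^2-r^2}{n-1}.$$
Primes, tildes and time indices carry over to these quantities. Throughout, $(\theta,B)$ is fitted to $m$, the next iterate is $m'$, and $\tilde m$ is an arbitrary label vector.

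Step (b) reads
$$\delta_{ab}:=\frac{B_{ab}-\hat\rho}{\hat\rho(1-\hat\rho)}=\frac{(a+b)u/\sqrt{\hat d}+abw}{1+(a+b)\mu+abs}.\tag{1}$$
Write $\ell(A_{ij},B_{ab})-\ell(A_{ij},\hat\rho)=M_{ij}\eta_{ab}-k_{ab}/(n-1)$. Dropping subscripts, the variational algorithm has
$$\eta=\log\frac{1+(1-\hat\rho)\delta}{1-\hat\rho\delta},\qquad \frac{k}{n-1}=-\hat\rho\log(1+(1-\hat\rho)\delta)-(1-\hat\rho)\log(1-\hat\rho\delta).$$
The profile algorithm has $\eta=\log(1+(1-\hat\rho)\delta)$ and $k=(n-1)\hat\rho[(1-\hat\rho)\delta-\eta]$. In both cases, on compact subsets of $\delta>-1$,
$$\eta=(1+o(1))\log(1+\delta),\qquad k=(1+o(1))\,d\,[\delta-\log(1+\delta)].\tag{2}$$

Decompose $\eta_{ab}=\eta_0+g(a+b)+Jab$ and $k_{ab}=k_0+k_1(a+b)+k_2ab$, and put $\kappa=\lambda dJ$. The field in step (c) is
$$f(\tilde m)=X\theta+g\sqrt{\hat d}\,z-k_1\mathbf 1+JM\tilde m-k_2N\tilde m.\tag{3}$$
Up to a term depending only on $A$, the objective divided by $n$ is
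$$F(\tilde m)=\langle X\theta+g\sqrt{\hat d}\,z-k_1\mathbf 1,\tilde m\rangle+\frac J2\langle\tilde m,M\tilde m\rangle-\frac{k_0+k_2\tilde s}2-\langle\mathbf 1,\log\cosh X\theta\rangle-\mathcal I(\tilde m),\tag{4}$$
where $\mathcal I(m)=n^{-1}\sum_{i,a}q_{ia}\log(2q_{ia})\in[r^2/2,r^2]$.

Steps (a), (b) and each single update in (c) do not decrease $F$. A variational update raises $nF$ by at least half its squared change. The changes therefore tend to zero, and $m'=\tanh f(m')$. For the profile algorithm, step (c) terminates with $m_i'f_i(m')\ge0$ for all $i$.

We use one external concentration result (Lei and Rinaldo, 2015, Theorem 5.2). Suppose a graph on $k$ nodes has independent edges with probabilities at most $D/k$, where $D\ge\log k$. Then its centered adjacency matrix has norm at most $C\sqrt D$ with probability at least $1-1/k$.

**Lemma 1.** *The following hold in probability.*

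(a) *$M=\lambda\rho\sigma\sigma^T+W+R$, where $R=(\rho-\hat\rho)(\mathbf 1\mathbf 1^T-I)-\lambda\rho I$ has absolute row sums $O(\sqrt\rho)$. Also $\|W\|=O(\sqrt d)$, $\hat d/d=1+O(\rho+n^{-1/2})$, and all entries of $W\mathbf 1$, $W\sigma$ and $X$ are uniformly $o(d)$.*

(b) *$|z|_6=O(1)$, $|z|^2=1+O(\rho+n^{-1/2})$, $\langle\sigma,z\rangle=O(\sqrt\rho)$, $\langle z,Wz\rangle=o(\sqrt d)$, and $Pz=\lambda\bar\sigma\sqrt d\,X\nu+o(\sqrt\rho)$.*

(c) *The empirical law of $(\sigma_i,x_i,z_i)$ converges to that of $(\sigma_1,x_1,Z)$, with $Z$ an independent standard normal.*

(d) *Uniformly in $|J|\le1$ and $m\in[-1,1]^n$,*
$$\frac J2\langle m,Wm\rangle-\mathcal I(m)\le(1+|\lambda|)\frac d2(e^{|J|}-1-|J|)+O\Big(\frac{\log n}n\Big).$$

(e) *For a random start, $(X^Tm^0/\sqrt n,\sqrt n\,u_0)$ converges in law to a nondegenerate centered Gaussian vector. Also $\mu_0,\omega_0=O(n^{-1/2})$ and $w_0=O((nd)^{-1/2})$.*

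*Proof.* Chebyshev's inequality gives $\bar\sigma=O(n^{-1/2})$ and $\hat\rho-\rho=O(\sqrt\rho/n)$. Part (a) then follows from the cited bound, Bernstein's inequality and Condition 2.

For (b), write $\sqrt{\hat d}\,z=W\mathbf 1+\lambda d\bar\sigma\sigma+R\mathbf 1$ and condition on $(\sigma,X)$. We have $E(W\mathbf 1)_i^6=O(d^3)$, and $\sigma^TW\mathbf 1$ and the entries of $X^TW\mathbf 1$ have variance $O(nd)$. The quantity $\|W\mathbf 1\|^2$ is a sum of uncorrelated terms $2W_{ij}^2$ and $2W_{ij}W_{ik}$. Its mean is $nd(1+O(\rho))$ and its variance is $O(nd^2)$. Since $X^TX/n\to I$ and $X^T\sigma/n\to\nu$, this proves all claims except the one on $\langle z,Wz\rangle$.

For that claim, expand $E(\mathbf 1^TW^3\mathbf 1)^2$ over pairs of walks of length three. Every edge must occur at least twice. Connected unions contribute $O(nd^3)$. A disconnected union consists of two single edges, and these contribute $O(n^2d^2)$. Thus $\mathbf 1^TW^3\mathbf 1=O(nd)$. Now use $z=W\mathbf 1/\sqrt d+o(1)$.

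Given $(\sigma,X)$, any two entries of $W\mathbf 1/\sqrt d$ are asymptotically independent standard normals by Lindeberg's theorem. A second moment calculation gives (c).

For (d), let $\mathcal Z_J=2^{-n}\sum_{c\in\{\pm1\}^n}\exp(J\sum_{i<j}W_{ij}c_ic_j)$. By Jensen's inequality, the left side is at most $n^{-1}\log\mathcal Z_J$. The Bernoulli moment generating function shows that $n^{-1}\log E\mathcal Z_J$ is at most the first term on the right. By Markov's inequality, $\mathcal Z_J\le n^3E\mathcal Z_J$ simultaneously on a grid of mesh $n^{-2}$, with probability tending to one. Both sides of (d) are $O(d)$-Lipschitz in $J$, which finishes this part.

For (e), condition on the data. Apply Lyapunov's theorem to the linear statistics. The statistic $w_0$ is centered with variance $O(\|M\|_F^2/(n\hat d)^2)$, and $\|M\|_F^2=n\hat d$. ∎

It suffices to prove each theorem along a further subsequence of any subsequence. By tightness and Skorokhod's representation, we may assume that the suitably normalized statistics above, and countably many others used for Theorem 4, converge almost surely. We fix a realization and argue deterministically. In particular, $\gamma\asymp\sqrt\rho$.

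Constants may depend on the realization. Error terms in the lemmas are uniform over all $m$ that satisfy the hypotheses with given constants, so $m$ may depend on the data.

We note two consequences of Lemma 1. First, the Gram matrix of $(X,z)$ tends to $I$, so $|v|_6\lesssim|v|$ on the span of these columns. Second, there is $c_0>0$, depending only on the law of $(\sigma_1,x_1)$, such that eventually
$$\#\{i:\sigma_i(\xi^Tx_i+\zeta z_i)<-c_0\}\ge2c_0n\quad\text{for all unit vectors }(\xi,\zeta).\tag{5}$$
Indeed, by Condition 3 and compactness, the corresponding limiting probabilities all exceed $2c_0$ for some $c_0$. Apply the portmanteau theorem along convergent sequences of unit vectors.

**Lemma 2.** (a) *If $|Pm|=o(1)$, then $\theta$ exists and $X\theta=Pm+O(|Pm|^3)$.*

(b) *Suppose that for some $c>0$ and every unit $\xi$, at least $cn$ nodes have $|\xi^Tx_i|\ge c$ and $m_i\operatorname{sign}(\xi^Tx_i)\le1/2$. Then $\theta$ exists and is $O(1)$. This applies if $\sigma_im_i\ge-1/2$ for all but $o(n)$ nodes.*

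*Proof.* Step (a) minimizes the strictly convex function $\langle\mathbf 1,\log\cosh X\theta\rangle-\langle m,X\theta\rangle$. We have $\tanh X\theta=X\theta+O(|X\theta|^3)$. If $Pm\neq0$, the function therefore increases radially on the sphere $|X\theta|=2|Pm|$. Its minimizer lies inside and solves $P\tanh X\theta=Pm$. If $Pm=0$, then $\theta=0$. This gives (a).

For (b), the inequality $\log\cosh y\ge|y|-\log2$ bounds the function below by $c^2\|\theta\|/2-\log2$, while its value at zero is $0$. The last assertion follows from (5). ∎

We next expand the variational iteration near the uninformative point. Put $\delta^\pm=\delta_{++}\pm\delta_{--}$ and $\Delta=\max|\delta_{ab}|$. From (1),
$$\delta^-=\frac{4(1+s)u/\sqrt{\hat d}-4\mu w}{(1+s)^2-4\mu^2},\qquad \delta^+=\frac{2(1+s)w-8\mu u/\sqrt{\hat d}}{(1+s)^2-4\mu^2},\qquad \delta_{+-}=\frac{-w}{1-s}.\tag{6}$$
Taylor's formula gives $\eta=\delta-(\frac12-\hat\rho)\delta^2+O(|\delta|^3)$ and $k=\hat d\delta^2/2+O(d|\delta|^3)$. So, when $\Delta=o(1)$,
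$$\begin{gathered}4g=\delta^-+O(|\delta^-\delta^+|+\Delta^3),\qquad 4J=\delta^+-2\delta_{+-}+O(\Delta^2),\\ k_1=O(d|\delta^-\delta^+|+d\Delta^3),\qquad k_2=O(d\Delta^2),\\ k_0=\tfrac{\hat d}{16}\big[(\delta^-)^2+(\delta^+)^2+4\delta_{+-}^2\big]+O(d\Delta^3).\end{gathered}\tag{7}$$

Suppose $r=o(1)$, and set $\chi=\sqrt d\,r^2+dr^4$. Then $u,\mu=O(r)$ and $s,w=O(r^2)$. Hence
$$\Delta=O(r/\sqrt d+r^2),\quad \delta^-=4u/\sqrt{\hat d}+O(r^3),\quad \delta^+=2w+O(\chi/d),\quad \delta_{+-}=-w+O(r^4).$$
Since $\hat dw=\lambda d\omega^2+O(\sqrt d\,r^2)$, we obtain
$$\begin{gathered}g\sqrt{\hat d}=u+O(\sqrt d\,r^3),\qquad J=w+O(\chi/d),\qquad \kappa=(1+o(1))\lambda^2d\omega^2+O(\chi),\\ k_1=O(\chi r),\qquad k_2=O(\chi),\qquad k_0=u^2+\kappa\omega^2/2+O(\chi r^2+r^3).\end{gathered}\tag{8}$$

**Lemma 3.** *Consider the variational algorithm with $0<r\le d^{-0.3}$. Put $h=Lm$ and $y=\tanh(\kappa\omega')$.*

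(a) *If $dr^2$ is below a sufficiently small constant, then $m'=h+O(dr^3)$.*

(b) *If $\omega\gtrsim r$, $\langle\sigma,h\rangle\gtrsim r$ and $F(m)\ge-O(1/n)$, then*
$$m'=h+y(\sigma+o(1)),\qquad y\gtrsim\min(1,dr^3).$$

*Proof.* Here $\chi=o(\min(1,dr^2))$. By (3), (8) and Lemma 2(a),
$$f(m')=h+\kappa\omega'\sigma+O(\chi(r+r')).$$
For real $a$ and $b$,
$$|\tanh(a+b)-a-\tanh b|=\Big|\int_0^a\tanh^2(b+t)\,dt\Big|\lesssim|a|^3+|a|\tanh^2b.$$
Since $|h|_6\lesssim r$, it follows that $m'=h+y\sigma+O(r^3+ry^2+\chi(r+r'))$. Thus $r'\lesssim r+|y|$ and
$$m'=h+y\sigma+O(\chi r)+o(|y|).\tag{9}$$
Also $|y|\le|\kappa|r'\lesssim dr^2(r+|y|)$, which proves (a).

Under the hypotheses of (b), $\kappa\asymp dr^2$. By (9), it suffices to show $\omega'\gtrsim r$. If $dr^2$ is below a small constant, this follows from (a). Assume therefore that $dr^2\gtrsim1$.

We have $\langle\mathbf 1,\log\cosh X\theta\rangle=|Pm|^2/2+o(r^2)$ and $|h|^2=|Pm|^2+u^2+o(r^2)$. Insert these and (8) into (4), and use $\mathcal I(\tilde m)\ge\tilde r^2/2$. For every $\tilde m$,
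$$F(\tilde m)\le-\tfrac12|\tilde m-h|^2+\tfrac\kappa2\tilde\omega^2-\tfrac\kappa4\omega^2+o(r^2+\tilde r^2)\le\tfrac\kappa2\tilde\omega^2-\tfrac\kappa4\omega^2+o(r^2).$$
Every state visited in step (c) has $F\ge-O(1/n)=-o(r^2)$. As $\kappa\gtrsim1$, every such state has $|\tilde\omega|\ge\omega/2$. One update changes $\tilde\omega$ by at most $2/n=o(\omega)$, so its sign cannot change. Hence $\omega'\ge\omega/2$. ∎

**Lemma 4.** *For either algorithm, suppose that $r\ge d^{-0.3}$, $|\omega|\gtrsim r$ and $\theta=O(1)$. Then $m'=\pm\sigma+o(1)$. If moreover $|\omega|\gtrsim1$, then $m'$ and all later iterates have zero error.*

*Proof.* Passing to a subsequence, we may assume that either $\omega\to0$ or $|\omega|\gtrsim1$. Define
$$Q(t)=\tfrac12(k_0+2k_1t+k_2t^2)=\tfrac18\sum_{a,b}k_{ab}(1+at)(1+bt),\qquad H(\tilde m)=\tfrac\kappa2\tilde\omega^2-Q(\tilde\mu).$$

*Case 1: $\omega\to0$.* This occurs only for the variational algorithm. Put $V=\lambda^2d\omega^4/4$. By (1), $\delta_{ab}=(1+o(1))\lambda ab\omega^2$. By (2), it follows that $J\sim\lambda\omega^2$, $\kappa\omega^2/2\sim2V$, and $Q\sim V$ uniformly on $[-1,1]$.

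By Lemma 2(a) and (8), the terms of (4) that involve $\theta$ or $g$ are $O(r+\sqrt d\,r^3)=o(V)$. Therefore
$$F(\tilde m)=\tfrac\kappa2\tilde\omega^2-V+\Big[\tfrac J2\langle\tilde m,W\tilde m\rangle-\mathcal I(\tilde m)\Big]+o(V).$$
At $m$, the bracket is $O(\sqrt d\,r^4+r^2)=o(V)$, so $F(m)\sim V$. At $m'$, it is at most $(1+|\lambda|+o(1))V$ by Lemma 1(d), since $V\gtrsim d^{-0.2}$.

The inequality $F(m')\ge F(m)$ now gives $\kappa\omega'^2/2\ge(1-|\lambda|-o(1))V$. Hence $|\omega'|\gtrsim r$, and $|\kappa\omega'|\gtrsim dr^3\to\infty$. By (3),
$$f(m')=\kappa\omega'\sigma+O(r+\sqrt d\,r^2+dr^4)=\kappa\omega'(\sigma+o(1)).$$
It follows that $m'=\pm\sigma+o(1)$.

*Case 2: $|\omega|\gtrsim1$.* The entries of $\mathbf 1\pm m$ are nonnegative, so $1\pm\mu\ge|\omega|-|\bar\sigma|$. Thus (1) gives
$$\delta_{ab}=\lambda t_{ab}+o(1),\qquad t_{ab}=\frac{ab\,\omega^2}{(1+a\mu)(1+b\mu)},\qquad 1\lesssim ab\,t_{ab}\le1+o(1).$$
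Consequently $F=H+o(d)$ uniformly. By (2),
$$H(m)=\frac d8\sum_{a,b}(1+a\mu)(1+b\mu)\big[(1+\lambda t_{ab})\log(1+\lambda t_{ab})-\lambda t_{ab}\big]+o(d)\gtrsim d.$$
Since $F(m')\ge F(m)$, also $H(m')\gtrsim d$.

Next,
$$\kappa-k_2=\frac d4\sum_{a,b}ab\,\psi(t_{ab})+o(d),\qquad \psi(t)=(1+\lambda)\log(1+\lambda t)-\lambda t.$$
As $\psi(0)=0$ and $\psi'(t)=\lambda^2(1-t)/(1+\lambda t)$, we get $\kappa\ge k_2$.

The polynomial $Q$ is nonnegative on $[-1,1]$, and $|\mu'\pm\omega'|\le1+|\bar\sigma|$. Hence $Q(\mu'\pm\omega')\ge-o(d)$. Expanding around $\mu'$ gives
$$|\omega'Q'(\mu')|\le Q(\mu')+\tfrac{k_2}2\omega'^2+o(d)\le\kappa\omega'^2-H(m')+o(d).$$
So $\kappa|\omega'|-|Q'(\mu')|\ge3cd$ for some $c>0$.

Replace $\sigma$ by $-\sigma$ if necessary, so that $\omega'>0$. By (3) and Lemma 1(a), uniformly in $i$,
$$f_i(m')=\kappa\omega'\sigma_i-Q'(\mu')+J\big(W(m'-\sigma)\big)_i+o(d).$$
Let $\pi$ be the fraction of nodes with $\sigma_if_i(m')<cd$. At each such node, the term involving $W$ has absolute value at least $cd$. At every other node, $|m_i'-\sigma_i|\le2e^{-2cd}$. Therefore
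$$\pi\lesssim|m'-\sigma|^2/d\lesssim(\pi+e^{-4cd})/d.$$
Since $d/\log n\to\infty$, this forces $\pi<1/n$, that is, $\pi=0$.

Now $\omega'\ge1/2$, and Lemma 2(b) bounds the next $\theta$ by a fixed constant. Case 2 thus applies at every later iteration with the same constants. ∎

***Proof of Theorem 1.*** We first find the spectrum of $L$. By Lemma 1(b), $b:=|Pz|\sim\gamma$ and $|z|^2=1+o(b)$. Put $\phi=Pz/b$.

The operator $L$ is the identity on the part of the column space of $X$ orthogonal to $\phi$. It vanishes on the orthogonal complement of the span of $(X,z)$. On the span of $\phi$ and $z$ it equals $\langle\phi,\cdot\rangle\phi+\langle z,\cdot\rangle z$, and its matrix in that basis is
$$\begin{pmatrix}1&b\\ b&|z|^2\end{pmatrix}.$$
So $L$ has one eigenvalue $\Lambda=1+(1+o(1))\gamma$, and all its other eigenvalues lie in $[0,1]$. A unit eigenvector for $\Lambda$ is
$$v=\frac{X\nu/\|\nu\|\pm z}{\sqrt2}+o(1),\qquad\text{with }\langle\sigma,v\rangle\to\frac{\|\nu\|}{\sqrt2}.\tag{10}$$

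*The first iteration.* By Lemma 1(e), (6) and (7), the fit to $m^0$ has $\Delta,J=O((nd)^{-1/2})$, $k_{ab}=O(1/n)$ and $g\sqrt{\hat d}=u_0+O(1/n)$. With Lemma 2(a), this gives $f(\tilde m)=Lm^0+O(1/n+\sqrt\rho\,\tilde r)$. Hence
$$m^1=Lm^0+O(\sqrt{\rho/n}).\tag{11}$$
By Lemma 1(e), $r_1\asymp|\langle v,m^1\rangle|\asymp n^{-1/2}$. By symmetry, assume $\langle v,m^1\rangle>0$. Every term of $F(m^1)$ is $O(1/n)$, so the objective is at least $-O(1/n)$ from then on.

*Linear growth.* Let $t_1=\lfloor(1-\varepsilon)T_n\rfloor$. Then $\Lambda^{2t_1}=\rho^{-(1-\varepsilon)/2+o(1)}$. Suppose $t\le t_1$ and $r_j\le2\Lambda^{j-1}r_1$ for $1\le j<t$. Then $dr_j^2=o(1)$, and Lemma 3(a) gives
$$|m^t-L^{t-1}m^1|\lesssim\sum_{1\le j<t}\Lambda^{t-1-j}dr_j^3\lesssim\frac{\Lambda^t}{\sqrt n}\cdot\frac{\rho\Lambda^{2t_1}}{\gamma}=o\Big(\frac{\Lambda^t}{\sqrt n}\Big).\tag{12}$$
This closes the induction, so (12) holds for all $t\le t_1$.

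In this range $r_t\asymp\Lambda^t/\sqrt n=o(1)$, and $m^t/r_t$ is within $o(1)$ of the span of $(X,z)$. Applying (5) with both signs proves part 1. Remark 1 follows from (11) and (12), since $L=I+o(1)$ on that span.

For $\varepsilon T_n\le t\le t_1$ we have $\Lambda^t\to\infty$, so $m^t=r_t(v+o(1))$. Part 2 follows from (10) and Lemma 1(c).

*Escape.* Let $t_2\le\infty$ be the first time after $t_1$ with $r_t>d^{-0.3}$. We claim that for finite $t$ with $t_1\le t\le t_2$,
$$m^t=r_{t_1}L^{t-t_1}(v+o(1))+\sum_{j=t_1}^{t-1}y_jL^{t-1-j}(\sigma+o(1)),\qquad y_j\gtrsim\min(1,dr_j^3).\tag{13}$$
It holds at $t_1$. Suppose it holds at $t$, and put
$$Y_t=r_{t_1}\Lambda^{t-t_1}+\sum_{j=t_1}^{t-1}y_j\Lambda^{t-1-j}.$$
Because $L$ is positive semidefinite with norm $\Lambda$, we have $\langle\sigma,L^k\sigma\rangle\ge\Lambda^k\langle\sigma,v\rangle^2$ for all $k\ge0$. Hence (13) gives
$$r_t\le2Y_t,\qquad \min(\omega_t,\langle\sigma,Lm^t\rangle)\ge\|\nu\|^2Y_t/4.$$
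These constants do not depend on $t$. If $t<t_2$, Lemma 3(b) therefore yields (13) at $t+1$. This proves the claim, and also shows that
$$Y_{t+1}\ge\Lambda Y_t+c\min(1,dY_t^3),\qquad t_1\le t<t_2.$$

Unless $t_2$ has already occurred, the first term gives $dY_t^2\gtrsim\rho\Lambda^{2t}\ge\sqrt\rho$ at $t=\lceil(1+\varepsilon/2)T_n\rceil$. While $dY_t^2$ is bounded, the second term doubles $Y_t$ within $O(1+1/(dY_t^2))$ steps. Summing over the doublings, $dY_t^2$ exceeds any given constant after $O(\rho^{-1/2})=o(T_n)$ further steps.

For a large enough constant, $\kappa\ge4$ at that time. Lemma 3(b) gives $\omega'\ge y/2$, so $y\ge\tanh2y$. As $y>0$, this implies $y>1/2$ and $r'>1/4$. We conclude that $t_2\le(1+\varepsilon/2+o(1))T_n$.

Finally, $\omega_{t_2}\gtrsim r_{t_2}$, and $m^{t_2}=y_{t_2-1}\sigma+o(1)$ with $y_{t_2-1}>0$. Lemmas 2(b) and 4 give $m^{t_2+1}=\pm\sigma+o(1)$. A second application gives zero error from time $t_2+2$ on. This proves part 3. The limit law follows from $\sqrt n\,\bar\sigma\xrightarrow{d}N(0,1)$. ∎

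***Proof of Theorem 2.*** Here $Lm=uz$, $\sqrt\rho=o(n^{-1/4})$, and $\big||z|^2-1\big|\le Cn^{-1/2}$ for some $C>0$. We show that the property
$$0<u^2\le5Cn^{-1/2},\qquad |m-uz|\le n^{-1/4}|u|\tag{14}$$
is preserved by an iteration. It holds for $m^1$ by (11).

Assume (14). Then $r\sim|u|$, $\mu,\omega=O(n^{-1/4}r)$ and $s=o(r^2)$. Since $\langle z,Wz\rangle=o(\sqrt d)$, also $w=o(r^2/\sqrt d)$. By (6),
$$\delta^-=4u/\sqrt{\hat d}+o(r^3/\sqrt d),\qquad \delta^+,\ \delta_{+-}=o(r^2/\sqrt d).$$
So (7) gives
$$g\sqrt{\hat d}=u+o(r^3),\quad J=o(r^2/\sqrt d),\quad k_1=o(r^3),\quad k_2=O(r^2).$$
As $dr^2=o(1)$, Lemma 3(a) gives $r'=O(r)$ and $\mu'=o(r)$. By (3),
$$m'=\tanh(uz+\kappa\omega'\sigma)+o(r^3),\qquad \kappa=o(\sqrt d\,r^2).$$

Taking the inner product with $\sigma$ yields $|\omega'|\lesssim\sqrt\rho\,r+r^3+|\kappa\omega'|$. Hence $\omega'=O(n^{-1/4}r)$ and $\kappa\omega'=o(r^3)$. Thus $m'=\tanh(uz)+o(r^3)$, and
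$$u'/u=|z|^2-u^2\big(|z|_4^4/3+o(1)\big).$$
Since $1-o(1)\le|z|_4^4=O(1)$, we have $u'/u=1+O(n^{-1/2})$ and $u'/u\le1+Cn^{-1/2}-u^2/4$.

If $u^2\ge4Cn^{-1/2}$, then $|u'|\le|u|$. Otherwise $u'^2\le5Cn^{-1/2}$. In both cases $|m'-u'z|=O(n^{-1/2}|u'|)$, so (14) is preserved.

It follows that $m^t/u_t=z+o(1)$ uniformly in $t\ge1$. By Lemma 1(c), the error tends to $1/2$ uniformly in $t$. ∎

***Proof of Theorem 3.*** Define $\Psi(\xi)=E[\sigma_1(2\Phi(\xi^Tx_1)-1)]$. We first show that
$$\Psi(\xi)\ne0\quad\text{for Lebesgue almost every }\xi.\tag{15}$$
The entire function $2\Phi-1$ is odd and bounded on the sector $|\arg t|\le\pi/4$. So $t\mapsto\Psi(t\xi)$ is analytic inside that sector. As $t\downarrow0$, $\Psi(t\xi)/t\to\sqrt{2/\pi}\,\xi^T\nu$. On almost every ray from the origin, the zeros of $\Psi$ are therefore isolated. This proves (15).

By (11) and Lemma 1(e), $\sqrt n\,m^1=X\xi+\zeta z+o(1)$, where $(\xi,\zeta)$ is a nondegenerate Gaussian vector. By Lemma 1(c),
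$$\langle\sigma,\operatorname{sign}(m^1)\rangle\to\Psi(\xi/|\zeta|),$$
and this limit is almost surely nonzero by (15).

Given $x_1$, the sign of $\xi^Tx_1+\zeta Z$ takes both values with positive probability. The compactness argument used for (5) then verifies the hypothesis of Lemma 2(b) for $\operatorname{sign}(m^1)$. Lemma 4, with $|\omega|\gtrsim1$, completes the proof. ∎

***Proof of Theorem 4.*** Consider the parameters fitted to $m^0$. By (6), Lemmas 1 and 2(a), and $\eta=(1-\hat\rho)\delta+O(\delta^2)$, we have $k_{ab}=O(1/n)$ and
$$\sqrt n\,\theta=\frac{X^Tm^0}{\sqrt n}+o(1),\qquad \sqrt{n\hat d}\,g=\frac{\mathbf 1^TWm^0}{\sqrt{nd}}+o(1),\qquad \sqrt{nd}\,J=\frac{(m^0)^TWm^0}{\sqrt{nd}}+o(1).$$
Call these three quantities $\xi,\zeta_1,\zeta_2$.

Given $(\sigma,X)$ and the starts, the leading terms of $\zeta_1$ and $\zeta_2$ are linear in the independent entries of $W$. By Lindeberg's theorem, $\xi,\zeta_1,\zeta_2$ have independent limits $N(0,I)$, $N(0,1)$ and $N(0,2)$. The limits for different starts are also independent. It is therefore enough to show that a run succeeds when $\alpha=\lambda\zeta_2$ has a positive limit.

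Let $m^*$ be the labels after the first sweep, and let $W_<$ be the strictly lower triangular part of $W$. Put $n_0=n/\sqrt d$, $z^*=Wm^0/\sqrt d$ and
$$S_k=\sum_{i\le k}\sigma_im_i^*,\qquad G=X\xi+\zeta_1z+\zeta_2z^*,\qquad U=\zeta_2W_<(m^*-m^0)/\sqrt d.$$
By Kolmogorov's inequality, $\max_i|\sum_{j\ge i}\sigma_jm_j^0|=O(\sqrt n)=o(n_0)$. So when node $i$ is first updated, (3) gives, uniformly in $i$,
$$\sqrt n\,\sigma_if_i=\sigma_i(G_i+U_i)+\alpha S_{i-1}/n_0+o(1).\tag{16}$$

We need three facts. Fix an integer $C_1$ and put $n_1=\lceil C_1n_0\rceil$.

1. The empirical law of $(i/n_1,\sigma_i,x_i,z_i,z_i^*)$ over $i\le n_1$ converges to the product of the uniform law, the law of $(\sigma_1,x_1)$ and two standard normal laws. The proof is that of Lemma 1(c), using $\mu_0,\omega_0\to0$.
2. We have $\sum_{i\le n_1}U_i^2=o(n_1)$. Indeed, apply the Lei–Rinaldo bound to the bipartite graph associated with the leading $n_1\times n_1$ block of $W_<$. That block has norm $O(d^{1/4}+\sqrt{\log n})=o(\sqrt d)$.
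3. There is $C_2$, not depending on $C_1$, with $\sum_{i\le k}(G_i+U_i)^2\le C_2k$ for all $k\le n$. For $U$, use triangularity and $\|W_<\|=O(\sqrt d)$, obtained in the same way. For $G$, the variables $\|x_i\|^2+(W\mathbf 1)_i^2/d+(z_i^*)^2$ are exchangeable with bounded mean. Their running averages form a reverse martingale, so the maximal inequality applies.

*The beginning of the sweep.* Under the limit law in fact 1, the mean of $\operatorname{sign}(\sigma_iG_i)$ is the limit of $\Psi(\xi/(\zeta_1^2+\zeta_2^2)^{1/2})$. It is almost surely nonzero by (15). Replace $\sigma$ by $-\sigma$ if necessary, so that it is positive. Choose $a>0$ so small that the limiting mean of $\operatorname{sign}(\sigma_iG_i-3a)$ is a number $4b>0$. By fact 1,
$$\sum_{i\le k}\operatorname{sign}(\sigma_iG_i-3a)=4bk+o(n_0)\quad\text{uniformly in }k\le n_1.$$
By fact 2, only $o(n_0)$ of these nodes have $|U_i|>a$.

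As long as $\alpha S_{i-1}/n_0\ge-a$, (16) gives $\sigma_im_i^*\ge\operatorname{sign}(\sigma_iG_i-3a)$ at all the other nodes. The resulting bound $S_k\ge4bk-o(n_0)$ in turn maintains $\alpha S_k/n_0\ge-a$. By induction it holds for all $k\le n_1$. In particular, $S_{n_1}\ge3bn_1$.

*The rest of the sweep.* Suppose that $S_j\ge2bj$ for $n_1\le j<k$. By (16), a node $i\in(n_1,k]$ can be wrong only if $|G_i+U_i|\ge\alpha bC_1$. By fact 3 there are at most $C_2k/(\alpha bC_1)^2$ such nodes. This is at most $bk/2$ if $C_1$ was chosen large enough. Since $3b\le1$,
$$S_k\ge3bn_1+(k-n_1)-bk\ge2bk.$$
Thus $S_k\ge2bk$ for all $k\ge n_1$.

For $i>nd^{-1/4}$, the term $\alpha S_{i-1}/n_0$ in (16) is now at least of order $d^{1/4}$. Fact 3 shows that only $O(n/\sqrt d)$ of these nodes are wrong. Hence $m^*=\sigma+o(1)$.

*Later sweeps and iterations.* On $\{-1,1\}^n$, (4) gives
$$\sqrt n\,(F(\tilde m)+\log2)=\tfrac\alpha2\sqrt d\,\tilde\omega^2+O(1).$$
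The remaining sweeps do not decrease $F$, so $m^1=\pm\sigma+o(1)$. Lemmas 2(b) and 4 give zero error for all $t\ge2$. ∎

## References

Condon, A. and Karp, R. M. (2001). Algorithms for graph partitioning on the planted partition model. *Random Structures & Algorithms*, **18** 116–140.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, **43** 215–237.

Li, X. and Le, C. M. (2023). Variational inference: posterior threshold improves network clustering accuracy in sparse regimes. *arXiv:2301.04771*.

Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. *arXiv:2610.04376*.

Mossel, E. and Xu, J. (2016). Local algorithms for block models with side information. In *Proceedings of the 2016 ACM Conference on Innovations in Theoretical Computer Science*, 71–80.

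Sarkar, P., Wang, Y. X. R. and Mukherjee, S. S. (2021). When random initializations help: a study of variational inference for community detection. *Journal of Machine Learning Research*, **22**. *arXiv:1905.06661*.

Weng, H. and Feng, Y. (2016). Community detection with nodal information. *arXiv:1610.09735*.

Yin, M., Wang, Y. X. R. and Sarkar, P. (2020). A theoretical case study of structured variational inference for community detection. In *Proceedings of AISTATS*, PMLR **108**. *arXiv:1907.12203*.

Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. *The Annals of Statistics*, **48** 2575–2598.
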